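# Exact Closure Criteria for Temporal Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of temporal properties is closed under causal inference if effects in the class only have causes in the class. Carelli, Finkbeiner, and Siber proved that safety, guarantee, and recurrence are closed under three topological assumptions on the similarity relation. We replace these assumptions by necessary and sufficient conditions, and we also treat persistence and obligation. The conditions apply to every Borel similarity relation over a finite alphabet. They imply that obligation, understood as the Borel class $\boldsymbol\Delta_2$, is closed exactly when recurrence and persistence both are. We then consider lasso-shaped computations and similarity relations given by Büchi automata. Here five forbidden patterns characterize closure for ω-regular effects, which is PSPACE-complete for each class. For arbitrary effects, the problem stays PSPACE-complete for safety and guarantee, is r.e.-complete for recurrence, and is undecidable for persistence and obligation.

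**Index Terms.** Automata, Borel hierarchy, counterfactual reasoning, decidability, set-valued maps

## I. Introduction

Suppose that a controller produces the computation
$$\{\mathit{request}\}\{\mathit{request},\mathit{grant}\}\{\mathit{grant}\}^\omega ,$$
and we ask why it satisfies $\Box\Diamond\mathit{grant}$. Temporal causality [2] answers with a property of the inputs. An input sequence $\rho$ belongs to this cause if the effect holds on every system trace that is at least as similar to the observed computation as $\rho$ is [3]. Whether the cause is again a recurrence property depends on how similarity is measured.

The Universal Closure Theorem of Carelli, Finkbeiner, and Siber [1, Thm. 1] gives a sufficient condition. Let $f$ send $\rho$ to the set of traces that are at least as similar. If $f$ is prefix-continuous, prefix-closed, and prefix-compact, then safety, guarantee, and recurrence effects have causes in the same class. These assumptions do not suffice for persistence or obligation [1]. They also exclude the relation $\le^{\mathit{full}}$ used in cause checking [4].

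### A. Exact Conditions for Closure

Theorem 1 determines, for every $f$ with a Borel graph, which of the five classes are closed. For safety and guarantee the answer is classical semicontinuity. Our contribution concerns the other three classes, where every failure is witnessed by a countable tree of words of a specific kind. In particular, if persistence fails, then it fails for an effect whose complement is closed or discrete.

For ω-regular graphs we obtain finite criteria. Five patterns account for all failures on ω-regular effects (Theorem 2). Recurrence is closed for arbitrary effects exactly when certain finite objects, called forks, have bounded order (Theorem 3).

### B. Complexity of Deciding Closure

Table I summarizes the consequences for deciding closure. Its two columns differ because an ω-regular similarity relation can preserve a class on all ω-regular effects and still fail on another effect.

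**Table I.** Deciding closure when the graph of $f$ is given by a nondeterministic Büchi automaton (Theorems 4–6).

| Class | ω-regular effects | Arbitrary effects |
|---|---|---|
| Safety | PSPACE-complete | PSPACE-complete |
| Guarantee | PSPACE-complete | PSPACE-complete |
| Recurrence | PSPACE-complete | r.e.-complete |
| Persistence | PSPACE-complete | undecidable |
| Obligation | PSPACE-complete | undecidable |

### C. Outline

Sections II and III provide background. Section IV proves the closure criteria, and Section V proves the bounds in Table I. Sections VI and VII discuss related work and what remains open.

## II. Preliminaries

### A. Words and Properties

Alphabets are finite unless stated otherwise. We write $x_{(n)}$ for the prefix of $x$ of length $n$, and $\mathit{pref}(L)$ for the set of finite prefixes of words in $L$. The *cylinder* $[s]$ consists of the infinite extensions of $s$. Cylinders generate the Cantor topology, with closure operator $\mathrm{cl}$. A set is *discrete* if each of its points is isolated in it. It is *perfect* if it is nonempty, closed, and has no isolated points.

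We use the topological form of the temporal hierarchy [1], [5].

- *Safety* properties are the closed sets, and *guarantee* properties are the open sets.
- *Recurrence* properties are the $G_\delta$ sets, that is, countable intersections of open sets.
- *Persistence* properties are the $F_\sigma$ sets, that is, countable unions of closed sets.
- *Obligation* properties are the sets that are both $G_\delta$ and $F_\sigma$.

Among ω-regular languages, the obligation properties are the finite Boolean combinations of safety properties. Every discrete set is open in its closure, so it is an obligation property.

By Baire's theorem, a dense $G_\delta$ subset of a perfect set is uncountable. Pulling back to $\{0,1\}^\omega$ gives, for all finite words $s,a,b$ with $a,b$ nonempty:
$$\text{no } G_\delta \text{ set contains } s\{a,b\}^*ba^\omega \text{ and is disjoint from } s(a^*b)^\omega. \tag{1}$$
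Hence, over at least three letters, the property "infinitely many $a$ and finitely many $b$" is neither $G_\delta$ nor $F_\sigma$.

We need two results about Polish spaces.

**Fact 1** (Kechris, Louveau, and Woodin [7]; see [6, Thm. 21.22]). *Let $S$ be Borel and let $S'$ be any set disjoint from $S$. If no $F_\sigma$ set contains $S$ and is disjoint from $S'$, then there is a Cantor set $K\subseteq S\cup S'$ in which $K\cap S'$ is countable and dense.*

**Fact 2** (Lusin and Souslin; see [6, Thm. 15.1]). *If a continuous map is injective on a Borel set, then the image of that set is Borel.*

### B. Automata and Systems

NBW, DBW, and DPW stand for nondeterministic Büchi, deterministic Büchi, and deterministic parity word automata. A DPW carries priorities on its transitions. It accepts if the *top priority* of its run, the largest one occurring infinitely often, is even. NBWs, DPWs, and monadic second-order logic effectively define the same ω-regular languages. Each nonempty such language contains an ultimately periodic word [9].

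The *profile* of a nonempty word in an NBW records, for each pair of states, whether the word labels a path between them, and whether it labels one that visits an accepting state. Profiles form a finite semigroup.

**Fact 3** (Landweber [8]). *An ω-regular language $L$ is $G_\delta$ iff a DBW recognizes it. If it is not $G_\delta$, there are finite words $s,a,b$, with $a,b$ nonempty, such that $s\{a,b\}^*a^\omega\subseteq L$ and $s(a^*b)^\omega\cap L=\emptyset$.*

A *system* $\mathcal T$ is a nondeterministic finite-state machine with inputs $I$ and outputs $O$. Its traces form a closed set $\mathit{traces}(\mathcal T)\subseteq(2^{I\cup O})^\omega$. It is *input-enabled* if every state has a successor for every input. The *trivial system* has one state, no outputs, and all words as traces.

## III. Temporal Causality

Fix a system $\mathcal T$, an observed trace $\pi$, and a similarity relation $\le_\pi$. Their *causal map* sends $\rho\in(2^I)^\omega$ to
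$$f(\rho)=\{\sigma\in\mathit{traces}(\mathcal T)\mid \sigma\le_\pi\rho\}.$$

Following [1], we study arbitrary maps $f:X\to\mathcal P(Y)$, where $X=\Sigma_1^\omega$ and $Y=\Sigma_2^\omega$. Their *universal* and *existential preimages* are
$$f_U^{-1}(E)=\{x\mid f(x)\subseteq E\},\qquad f_E^{-1}(A)=\{x\mid f(x)\cap A\ne\emptyset\}.$$
For a causal map, $f_U^{-1}(E)$ is the cause of $E$ if a cause exists, and is empty otherwise ([3]; see [1, Lemma 1]).

We say that $f$ *preserves* a class if $f_U^{-1}$ maps the class into itself. For causal maps this is closure under causal inference. Taking complements, $f$ preserves safety, guarantee, recurrence, persistence, or obligation iff $f_E^{-1}$ preserves open, closed, $F_\sigma$, $G_\delta$, or obligation sets, respectively.

The *graph* of $f$ is $R=\{(x,y)\mid y\in f(x)\}$, viewed as a language over $\Gamma=\Sigma_1\times\Sigma_2$. On words and languages over $\Gamma$, the subscripts $1$ and $2$ denote the two projections. The graph of a causal map is Borel whenever $\le_\pi$ is. If $\pi$ is a lasso and similarity is given by an NBW, a product construction yields an NBW of polynomial size for the graph.

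**Example 1.** We have $\sigma\le_\pi^{\mathit{subset}}\rho$ if every deviation of the inputs of $\sigma$ from $\pi$ is also a deviation of $\rho$. The relation $\le_\pi^{\mathit{full}}$ [3], [4] adds a requirement: if $\sigma$ deviates on an input infinitely often, then $\sigma$ and $\rho$ agree on that input everywhere.

Take the trivial system, $\pi=\emptyset^\omega$, and $\le^{\mathit{full}}$. Then $f(\{i\}^\omega)$ contains every word $(\{i\}\emptyset)^k\emptyset^\omega$ but not the limit of these words. So $f$ is not prefix-closed, and [1, Thm. 1] does not apply.

## IV. Closure Under Causal Inference

Section IV-A states the main theorem, and Section IV-B proves it. Section IV-C derives the finite criteria for ω-regular graphs.

### A. Linguistic Formulation

We arrange $\mathbb N$ as a tree with root $0$. The parent $p(n)$ of $n\ge1$ is the exponent of $2$ in $n$. Thus $p(n)<n$, and every node has infinitely many children. A *branch* is an infinite sequence $0=n_0<n_1<\cdots$ with $p(n_{k+1})=n_k$.

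**Definition 1.** A sequence $z^0,z^1,\ldots$ of infinite words is **branching** if $z^n$ and $z^{p(n)}$ agree on their first $n$ letters, for all $n\ge1$. Along every branch the words then converge. The limits are called **branch limits**.

**Definition 2.** Let $z^n=(x^n,y^n)$ be a sequence in $X\times Y$, and let $W=\{y^n\mid n\in\mathbb N\}$.

The sequence is a **recurrence obstruction** if it is branching, all its branch limits lie in $R$, and $f(x^n)\cap\mathrm{cl}\,W=\emptyset$ for all $n$.

It is a **persistence obstruction** if all $z^n$ lie in $R$ and one of the following holds.

- *Closed type:* $(z^n)$ is branching, and $f(x)\cap\mathrm{cl}\,W=\emptyset$ for every branch limit $x$ of $(x^n)$.
- *Discrete type:* $(x^n)$ is branching, $W$ is discrete, and $f(x)\cap W=\emptyset$ for every branch limit $x$ of $(x^n)$.

**Theorem 1 (Exact Closure).** *Let $f:X\to\mathcal P(Y)$ have a Borel graph.*

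1. *$f$ preserves safety iff for all $x$ and all $s\in\mathit{pref}(f(x))$ there is an $m$ such that $s\in\mathit{pref}(f(x'))$ for all $x'\in[x_{(m)}]$.*
2. *$f$ preserves guarantee iff, whenever $x^k\to x$ and $y^k\in f(x^k)\setminus f(x)$, the sequence $(y^k)$ has a cluster point in $f(x)$.*
3. *$f$ preserves recurrence iff it has no recurrence obstruction.*
4. *$f$ preserves persistence iff it has no persistence obstruction.*
5. *$f$ preserves obligation iff it preserves both recurrence and persistence.*

**Remark 1.** Items 1 and 2 express lower and upper semicontinuity. Their proofs need neither a Borel graph nor finite alphabets, and they recover [1, Thm. 1] as follows.

Prefix-continuity says that the set of length-$n$ prefixes of $f(x)$ is locally constant in $x$, which gives condition 1. Prefix-compactness says that these sets are finite, so a diagonal argument gives $(y^k)$ a cluster point in $\mathrm{cl}\,f(x)$. Prefix-closedness says that $f(x)$ is closed, which gives condition 2. Finally, preservation of guarantee implies preservation of recurrence, since $f_U^{-1}$ commutes with intersections.

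### B. Proof via Topology

#### 1) Branching sequences

**Lemma 1.**

- (a) *The closure of a branching sequence consists of its members and its branch limits.*
- (b) *A $G_\delta$ set containing all members of a branching sequence contains a branch limit.*
- (c) *Let $D$ be countable, nonempty, and without isolated points, and let $G\supseteq D$ be $G_\delta$. Then $D$ contains a branching sequence whose branch limits all lie in $G\setminus D$.*

*Proof.* We count a node among its own descendants. If $m$ is a descendant of $n\ge1$, then $z^m$ agrees with $z^{p(n)}$ on the first $n$ letters.

(a) Let $z^n\to z$ along an infinite set $S$ of indices. Call a node heavy if it has infinitely many descendants in $S$. The root is heavy. If a heavy node $j$ has no heavy child, then infinitely many of its children have a descendant in $S$, so $z=z^j$. Otherwise there is a branch of heavy nodes, and its limit is $z$.

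(b) Let the set be $\bigcap_k O_k$ with $O_k$ open. Given $n_k$, choose a child $n_{k+1}$ so large that $[z^{n_k}_{(n_{k+1})}]\subseteq O_k$. The limit along this branch lies in every $O_k$.

(c) Write $D=\{d^0,d^1,\ldots\}$ and $G=\bigcap_nO_n$ with $O_n$ open and decreasing. Choose $z^n\in D$ and a cylinder $C^n\ni z^n$ with
$$C^n\subseteq O_n\setminus\{d^0,\ldots,d^{n-1}\},\qquad C^n\subseteq C^{p(n)}\cap[z^{p(n)}_{(n)}]\ \text{ if } n\ge1.$$
This is possible because every neighborhood of $z^{p(n)}$ contains infinitely many points of $D$. A branch limit lies in $C^n$ for every $n$ on its branch, and hence in $G\setminus D$. ∎

#### 2) Recurrence

**Lemma 2.** *Suppose that $R$ is Borel and $f$ does not preserve recurrence. Then there is a perfect set $K\subseteq X\times Y$ such that $D=K\setminus R$ is countable and dense in $K$, and $f(x)\cap K_2=\emptyset$ for all $x\in D_1$.*

*Proof.* Since $f_E^{-1}$ commutes with unions, there is a closed $F$ such that $B=f_E^{-1}(F)$ is not $F_\sigma$. Put
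$$S=R\cap(X\times F),\qquad S'=(X\setminus B)\times F.$$
Then $S'$ is disjoint from $R$. If an $F_\sigma$ set $H$ contained $S$ and missed $S'$, then $B=(H\cap(X\times F))_1$ would be a countable union of compact sets. So Fact 1 applies. It gives $K\subseteq X\times F$ with $K\setminus R=K\cap S'$, as required. ∎

#### 3) Persistence

The existential preimage of a $G_\delta$ set need not be Borel [1], so Fact 1 cannot be applied directly to its complement. Instead, we either find a part on which $f$ is single-valued, or use the spare values to build a discrete obstruction.

**Lemma 3.** *If $R$ is Borel and $f$ does not preserve persistence, then $f$ has a persistence obstruction.*

*Proof.* Each set $G_y=f_E^{-1}(\{y\})$ is Borel. Suppose that one of them is not $G_\delta$. Fact 1 gives a Cantor set $K$ in which $K\cap G_y$ is countable and dense. Lemma 1(c), applied to $K\cap G_y\subseteq K$, gives an obstruction with $y^n=y$ for all $n$. We may therefore assume that every $G_y$ is $G_\delta$.

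Fix a $G_\delta$ set $A$ such that $B=f_E^{-1}(A)$ is not $G_\delta$. For $P\subseteq X$ and $V\subseteq A$, call $(P,V)$ *small* if some $F_\sigma$ set contains $P\setminus B$ and is disjoint from $f_E^{-1}(V)$. Otherwise call it *large*. The definition gives the following.

- Smallness passes to subsets. It is preserved by countable unions in the first component and by finite unions in the second.
- The pairs $(B,A)$, $(X,\emptyset)$, and $(X,\{y\})$ for $y\in A$ are small.
- The pair $(X,A)$ is large.

Call a large pair *admissible* if $P$ is closed and $V$ is $G_\delta$. For such a pair, put
$$M=M(P,V)=\{(x,\hat y)\mid (P\cap[x_{(k)}],\,V\cap[\hat y_{(k)}])\text{ is large for all }k\}.$$
This is a compact subset of $P\times\mathrm{cl}\,V$. If $x\notin M_1$, compactness of $Y$ gives a $k$ for which $(P\cap[x_{(k)}],V)$ is small. There are only countably many cylinders, so $(P\setminus M_1,V)$ is small. Hence $(M_1,V)$ is large.

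*Case 1: some admissible pair satisfies $f(x)\cap V\subseteq\{\hat y\}$ for all $(x,\hat y)\in M$.*

Let $Z=R\cap(M_1\times V)$. If $(x,y)\in Z$, then $y$ is the unique word with $(x,y)\in M$. So $Z$ is the graph of a function on $Z_1$, and
$$Z=M\cap(Z_1\times Y).\tag{2}$$
This function is continuous, since its graph is closed in $Z_1\times Y$ and $Y$ is compact.

By Fact 2, the set $Z_1=M_1\cap f_E^{-1}(V)$ is Borel. It is not $G_\delta$, since otherwise $M_1\setminus Z_1$ would witness that $(M_1,V)$ is small. Fact 1, applied to $M_1\setminus Z_1$ and $Z_1$, gives a Cantor set $K\subseteq M_1$ in which $K\cap Z_1$ is countable and dense.

By continuity, $D=Z\cap(K\times Y)$ has no isolated points. Apply Lemma 1(c) to $D$ and $G=M\cap(K\times V)$. The resulting sequence lies in $R$, and $\mathrm{cl}\,W\subseteq V$ by Lemma 1(a). A branch limit $(x,y)$ lies in $G\setminus D$, so (2) gives $x\in M_1\setminus Z_1$. Thus $f(x)\cap V=\emptyset$, and we have an obstruction of closed type.

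*Case 2: for every admissible pair there are $(x,\hat y)\in M$ and $y\in f(x)\cap V$ with $y\ne\hat y$.*

We construct admissible pairs $(P^n,V^n)$, corresponding words $x^n,\hat y^n,y^n$, and cylinders $O^n\ni y^n$. The cylinders will be pairwise disjoint and contain none of the words $\hat y^i$. Start with $(P^0,V^0)=(X,A)$, apply the case assumption, and choose $O^0$ to miss $\hat y^0$.

Let $n\ge1$ and $j=p(n)$. Choose $k\ge n$ such that $C=[\hat y^j_{(k)}]$ misses $O^0,\ldots,O^{n-1}$. Put
$$V^n=(V^j\cap C)\setminus\{\hat y^0,\ldots,\hat y^{n-1}\}.$$
The pair $(P^j\cap[x^j_{(k)}],V^n)$ is large, because $(x^j,\hat y^j)\in M(P^j,V^j)$ and only finitely many words were removed.

The set $H=\bigcup_{i<n}G_{y^i}$ is contained in $B$, and its complement is $F_\sigma$. Hence there is a closed set
$$P^n\subseteq(P^j\cap[x^j_{(k)}])\setminus H$$
with $(P^n,V^n)$ large. The case assumption supplies $x^n,\hat y^n,y^n$. Both $y^n$ and $\hat y^n$ lie in $C$, and $y^n$ differs from $\hat y^0,\ldots,\hat y^n$. Choose a cylinder $O^n\subseteq C$ around $y^n$ that misses these words.

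The sequence $(x^n)$ is branching, and the cylinders $O^n$ show that $W$ is discrete. A branch limit lies in $P^n$ for every $n$ on its branch, so it lies in no $G_{y^i}$. We have an obstruction of discrete type. ∎

*Proof of Theorem 1.* The condition in item 1 says that every $f_E^{-1}([s])$ is open. This proves item 1, since $f_E^{-1}$ commutes with unions.

For item 2, suppose that $(y^k)$ violates the condition, and let $F=\mathrm{cl}\{y^k\mid k\in\mathbb N\}$. Then $f_E^{-1}(F)$ contains every $x^k$ but not $x$. Conversely, suppose that $F$ is closed and $f_E^{-1}(F)$ is not. Take $x^k\to x$ and $y^k\in f(x^k)\cap F$ with $f(x)\cap F=\emptyset$. All $y^k$ and all their cluster points lie in $F$, so the condition fails.

Given a recurrence obstruction, the complement of $f_E^{-1}(\mathrm{cl}\,W)$ contains every $x^n$ and no branch limit. By Lemma 1(b), $f_E^{-1}(\mathrm{cl}\,W)$ is not $F_\sigma$. Conversely, if recurrence is not preserved, apply Lemma 1(c) to the sets $D\subseteq K$ of Lemma 2. Since $\mathrm{cl}\,W\subseteq K_2$, this gives an obstruction and proves item 3.

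Given a persistence obstruction, let $A$ be $\mathrm{cl}\,W$ or $W$ according to its type. By Lemma 1(b), $f_E^{-1}(A)$ is not $G_\delta$. Together with Lemma 3, this proves item 4.

A map preserving recurrence and persistence preserves their intersection. If it fails to preserve one of them, the preceding two paragraphs give a closed or discrete set whose existential preimage is not an obligation property. This proves item 5. ∎

### C. Finite Criteria for ω-Regular Graphs

#### 1) ω-regular effects

**Definition 3.** A row of Table II **occurs** in $f$ if there are $u\in\Gamma^*$ and words $v,w,r,t\in\Gamma^+$ of a common length such that
$$u\,\mathsf{Pos}\subseteq R\qquad\text{and}\qquad R\cap\big((u\,\mathsf{Neg})_1\times(u\,\mathsf{Test})_2\big)=\emptyset.$$
For (P2) we also require $r_1=w_1$, $t_1=v_1$, and $r_2\notin\{v_2,w_2\}$.

**Table II.** The forbidden patterns.

| Pattern | $\mathsf{Pos}$ | $\mathsf{Neg}$ | $\mathsf{Test}$ | Forbidden for |
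|---|---|---|---|---|
| (S) | $v^\omega$ | $v^*rt^\omega$ | $\Gamma^\omega$ | safety |
| (G) | $v^*rt^\omega$ | $v^\omega$ | $v^*rt^\omega\cup v^\omega$ | guarantee |
| (R) | $(v^*w)^\omega$ | $\{v,w\}^*v^\omega$ | $\{v,w\}^\omega$ | recurrence, obligation |
| (P1) | $\{v,w\}^*v^\omega$ | $(v^*w)^\omega$ | $\{v,w\}^\omega$ | persistence, obligation |
| (P2) | $\{v,w\}^*rt^\omega$ | $(v^*w)^\omega$ | $\{v,w\}^*rt^\omega$ | persistence, obligation |

**Theorem 2.** *Let $f$ have an ω-regular graph. For each of the five classes, $f_U^{-1}$ maps the ω-regular members of the class into the class iff no pattern forbidden for it occurs. For safety and guarantee, this is also equivalent to preservation of the whole class.*

*Proof.* Suppose that a pattern occurs, and let $A=(u\,\mathsf{Test})_2$. This set is ω-regular. It is open for (S), closed for (G), (R), and (P1), and discrete for (P2). Its existential preimage contains $(u\,\mathsf{Pos})_1$ and misses $(u\,\mathsf{Neg})_1$. So the preimage is not open for (S) and not closed for (G). By (1), it is not $F_\sigma$ for (R), and not $G_\delta$ for (P1) and (P2).

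For the converse, a failure for obligation is also a failure for recurrence or persistence. We therefore need only treat the other four classes.

We use a pumping observation. If $L$ is ω-regular and $uv^\omega\in\mathrm{cl}\,L$, then $u'v'^*rt^\omega\subseteq L$ for some $u'\in uv^*$, $v'\in v^+$, and $r,t$ with $|r|=|t|=|v'|$. To see this, take an accepting run on a word with a long prefix $uv^k$. Some state repeats between copies of $v$, and an ultimately periodic word is accepted from that state. Unrolling the loops equalizes the lengths.

*Safety.* If safety is not preserved, some ω-regular set $B=f_E^{-1}([s])$ is not open. The ω-regular set $R\cap(\mathrm{cl}(X\setminus B)\times[s])$ is then nonempty. Take a member $uv^\omega$ with $|u|\ge|s|$. Pumping $u_1v_1^\omega$ in $X\setminus B$ gives (S), with $r_2$ and $t_2$ arbitrary.

*Guarantee.* Put $L_x=R\cap(X\times(Y\setminus f(x)))$. If guarantee is not preserved, Theorem 1(2) and compactness give a pair $(x,y)\notin R$ with $(x,y)\in\mathrm{cl}\,L_x$. This property of $(x,y)$ is definable in monadic second-order logic, so we may take $(x,y)=uv^\omega$. Then $L_x$ is ω-regular, and pumping gives (G).

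In the remaining cases, let $A$ be an ω-regular set witnessing the failure, and let $B=f_E^{-1}(A)$. Take an $m$-state NBW for $R\cap(X\times A)$. Its projection $\mathcal N$ to $\Sigma_1$ recognizes $B$.

Fact 3 will supply words $s,a,b$, which we normalize as follows. Replace $a$ by a power with idempotent profile in $\mathcal N$. Then replace $b$ by such a power of $aba$, and take further powers to obtain $|a|=|b|$. Now every product of copies of $a$ and $b$ that uses $b$ has the profile of $b$.

*Recurrence.* By Fact 3, the complement of $A$ has a DBW. Bounding the last visit to an accepting state writes $A$ as a countable union of closed ω-regular sets. So we may assume that $A$ is closed.

Apply Fact 3 to $X\setminus B$, and take an accepting run of $\mathcal N$ on $s(a^mb)^\omega$. In each factor $a^m$, some state repeats at the boundaries of the copies of $a$. One state does so in infinitely many factors. By the normalization, this state has an $a$-loop and a $b$-loop through an accepting state.

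Lift the path to this state and the two loops to words $u,v,w$ over $\Gamma$. Then $u(v^*w)^\omega\subseteq R\cap(X\times A)$. Since $A$ is closed, it contains $(u\{v,w\}^\omega)_2$. Since $u_1\in s\{a,b\}^*$, the set $u_1\{a,b\}^*a^\omega$ misses $B$. Thus (R) occurs.

*Persistence.* Apply Fact 3 to $B$, and take an accepting run on $s(a^mb)^{m+1}a^\omega$. Some state repeats in two of the first $m+1$ factors $a^m$. It has an $a$-loop, a $b$-loop, and a $b$-path to a state with an accepting $a$-loop. Lifting gives $u,v,w,r,t$ with $v_1=t_1=a$, $w_1=r_1=b$, and
$$u\{v,w\}^*rt^\omega\subseteq R\cap(X\times A),\qquad u_1(a^*b)^\omega\cap B=\emptyset.$$

If $(r,t)\ne(w,v)$, then $(wrt)_2$ differs from both $(vvv)_2$ and $(wwv)_2$. So the words $u,\ vvv,\ wwv,\ wrt,\ ttt$ form (P2).

Otherwise, take a $k$-state DBW for $A$. It accepts $v_2^\omega$ from every state reached on $u_2\{v_2,w_2\}^*w_2v_2^*$. From such a state it visits an accepting state while reading $v_2^k$. Hence $A$ contains $(uw\{v^{k+1},wv^k\}^\omega)_2$, and the words $uw,\ v^{k+1},\ wv^k$ form (P1). ∎

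These criteria settle all five classes for the relation of Example 1.

**Corollary 1.** *Under $\le^{\mathit{full}}$, recurrence is closed in every system, and safety is closed in every input-enabled system. Guarantee, persistence, and obligation fail to be closed on $\pi=\emptyset^\omega$ in the trivial system with two inputs.*

*Proof.* For each input, the additional requirement of $\le^{\mathit{full}}$ is the union of an $F_\sigma$ condition and a closed condition. So $R$ is $F_\sigma$. Existential preimages of $F_\sigma$ sets are then countable unions of compact sets, which proves the claim for recurrence.

For safety, continue a prefix $s\in\mathit{pref}(f(\rho))$ with the inputs of $\pi$. The resulting trace belongs to $f(\rho')$ for every $\rho'\in[\rho_{(|s|)}]$, so Theorem 1(1) applies.

Let the inputs be $i,j$, and write $0=\emptyset$ and $1=\{i\}$. With $u$ empty, (G) occurs for
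$$v=(110,100),\qquad r=(001,001),\qquad t=(000,000),$$
and (P2) occurs for
$$v=t=(\{i,j\},\{i\}),\qquad w=(\{j\},\emptyset),\qquad r=(\{j\},\{j\}).\qquad∎$$

#### 2) Arbitrary recurrence effects

Fix a DPW for $R$.

**Definition 4.** A **fork of order $N$** consists of an even priority $d$, positions $0<\ell_0<\cdots<\ell_N$, and words $z^n=(x^n,y^n)\in\Gamma^{\ell_N}$ for $0\le n\le N$. Let $c_n(i,j)$ be the largest priority that the run on $(x^i,y^j)$ shows in the interval $J_n=[\ell_{n-1},\ell_n)$. For $1\le n\le N$ we require:

- **(F1)** $z^n$ and $z^{p(n)}$ agree on their first $\ell_{n-1}$ letters.
- **(F2)** $c_n(n,n)=d$, and $c_n(j,j)\le d$ for $j<n$.
- **(F3)** $c_n(i,j)$ is odd for $i,j<n$.
- **(F4)** $c_n(i,n)$ is odd for $i<p(n)$.

An *infinite fork* consists of infinite words and satisfies these conditions for all $n\ge1$.

**Theorem 3.** *Let the graph of $f$ be recognized by a DPW. Then $f$ preserves recurrence iff, for some $N$, there is no fork of order $N$.*

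*Proof.* We show that forks of all orders, an infinite fork, and a failure of recurrence are equivalent.

*Forks of all orders exist iff an infinite fork exists.* An infinite fork can be truncated. For the other direction, let the $n$-th *signature* of a fork consist of $d$ and the states reached after $\ell_n$ letters of $(x^i,y^j)$, for all $i,j\le n$. By (F1), the conditions at stage $n$ and the $n$-th signature depend only on the preceding signature and the factors of $z^0,\ldots,z^n$ in $J_n$.

The signature sequences of finite forks form an infinite, finitely branching tree. König's lemma gives an infinite path. Choose factors realizing each step and concatenate them, letting $z^n$ copy $z^{p(n)}$ before $J_n$. The result is an infinite fork.

*An infinite fork is a recurrence obstruction.* It is branching because $\ell_{n-1}\ge n$. Let $(x,y)$ be the limit along a branch $(n_k)$. For $n_k\le n<n_{k+1}$, it agrees with $z^{n_k}$ on the first $\ell_n$ letters. By (F2) its top priority is $d$, so $(x,y)\in R$.

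For the same $n$, the run on $(x^i,y)$ has maximum $c_n(i,n_k)$ in $J_n$. Once $n_{k-1}>i$, this is odd by (F3) or (F4). So $y\notin f(x^i)$. Also $y^j\notin f(x^i)$ for all $j$, by (F3). Lemma 1(a) gives $f(x^i)\cap\mathrm{cl}\,W=\emptyset$.

*A failure of recurrence yields an infinite fork.* Take $K$ and $D$ from Lemma 2. We will choose all $z^n$ in $D$. For $z=(x,y)\in K$, call the run on $z$ its *own run*. Once $x^i$ is chosen, call the run on $(x^i,y)$ its *$i$-th run*.

Fix one kind of run. The *height* of $s\in\mathit{pref}(K)$ is the largest priority at a position $\ge|s|$ in the run of some $z\in K\cap[s]$. Heights do not increase under extension. So every prefix has a *stable* extension, meaning one whose further extensions in $\mathit{pref}(K)$ all have the same height.

Let $s$ be stable of height $e$. Every extension of $s$ can be extended to show $e$ once more. The words whose run has top priority $e$ therefore form a dense $G_\delta$ subset of $K\cap[s]$, which is uncountable. For own runs, one of these words lies outside $D$, so $e$ is even. For $i$-th runs, $e$ is odd because $f(x^i)\cap K_2=\emptyset$.

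Choose $s^0$ stable for own runs, let $d$ be its height, and pick $z^0\in D\cap[s^0]$. At stage $n\ge1$, start from the prefix of $z^{p(n)}$ of length $\ell_{n-1}$. Inductively it extends $s^{p(n)}$, and it is stable for own runs and for $i$-th runs with $i<p(n)$. Extend it in $\mathit{pref}(K)$ until each of these runs has shown its height again. Extend it further to a prefix $s^n$ that is stable for all $i$-th runs with $i<n$. Pick $z^n\in D\cap[s^n]$.

End each stage $n\ge0$ by choosing $\ell_n>|s^n|$ so large that:

- for $i,j\le n$, the run on $(x^i,y^j)$ never exceeds its top priority from position $\ell_n$ on;
- for $i,j<n$, this run shows its top priority in $J_n$.

Condition (F1) holds by construction, and (F2) and (F4) follow from stability. Condition (F3) holds because all these top priorities are odd. ∎

## V. Complexity

The input to each decision problem is an NBW for the graph of $f$, over an explicitly given alphabet.

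### A. Lower Bounds

Our lower bounds use the trivial system, the trace $\pi=\emptyset^\omega$, and an ω-regular partial order $\le_\pi$ with least element $\pi$. Call such an instance *plain*.

**Theorem 4.** *For each of the five classes, closure is PSPACE-hard on plain instances, both for ω-regular and for arbitrary effects.*

*Proof.* We reduce from universality of a language $L\subseteq\{a,b\}^*$ given by a nondeterministic finite automaton, which is PSPACE-complete [15]. Take two inputs and name the four letters $\Sigma=\{\emptyset,a,b,c\}$. Let $Z$ consist of the words with infinitely many $a$ and finitely many $b$. The language
$$B=c\big(\Sigma^\omega\setminus\{a,b\}^*c\,\Sigma^\omega\big)\ \cup\ cLc\,\Sigma^\omega\ \cup\ cZ$$
has an NBW of linear size. Put $\sigma\le_\pi\rho$ if $\sigma\in\{\pi,\rho\}$, or if $\sigma=a^\omega$ and $\rho\in B$. This is a partial order, and $f_E^{-1}(A)$ is always $A$, $A\cup B$, or $\Sigma^\omega$.

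If $L$ is universal, then $B=[c]$, and all five classes are preserved. If $s\in\{a,b\}^*\setminus L$, then $f_E^{-1}([a])\cap[csc]=cscZ$. So the clopen effect $\Sigma^\omega\setminus[a]$ has a cause in none of the classes. ∎

For arbitrary effects we reduce from the halting problem. Let $\mathcal M$ be a deterministic Turing machine with a one-sided tape, started on empty input, whose head moves at every step. Configurations are written as words padded with blanks.

A *row* is a finite sequence of *cells*. Each cell consists of a marker from $\{\mathsf b,\mathsf c,\mathsf o\}$ followed by a configuration. A *segment* is a maximal interval of cells whose markers spell a word in $\mathsf b\mathsf c^*$. For rows $\alpha,\beta$, write $\alpha\prec\beta$ if:

- they have equal length and have markers at the same positions;
- some segment of $\alpha$ holds only initial configurations;
- every segment of $\alpha$ contains a segment of $\beta$ on which each configuration of $\beta$ is the successor of the corresponding configuration of $\alpha$.

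A finite automaton reading both rows can guess the required segments and check these conditions. Call two rows *compatible* if $\alpha\prec\beta$ or $\beta\prec\alpha$. No row is compatible with itself.

**Lemma 4.** *For $N\ge2$, there are $N$ pairwise compatible rows iff $\mathcal M$ makes at least $N-1$ steps.*

*Proof.* Every finite tournament has a Hamiltonian path, so the rows can be arranged as $\alpha^1\prec\cdots\prec\alpha^N$. Start with a segment of initial configurations in $\alpha^1$, and follow nested segments through the other rows. A cell of the innermost segment holds the first $N$ configurations of $\mathcal M$, one in each row.

Conversely, pad these configurations $\gamma^1,\ldots,\gamma^N$ to equal length. Index the cells by the nonempty strictly increasing sequences over $\{1,\ldots,N\}$, in dictionary order. The extensions of a sequence $s$, including $s$ itself, form an interval $I_s$.

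For fixed $i$, the intervals $I_s$ with $s$ ending in $i$ are disjoint. Make them the segments of $\alpha^i$, and fill $I_s$ with $\gamma^{|s|}$. Give all other cells the marker $\mathsf o$ and the content $\gamma^1$.

The segment $I_{(i)}$ holds initial configurations. If $s$ ends in $i<j$, then $I_s$ contains the segment $I_{sj}$ of $\alpha^j$, which holds $\gamma^{|s|+1}$. Thus $\alpha^i\prec\alpha^j$. ∎

**Theorem 5.** *From $\mathcal M$ one can compute a plain instance with the following properties.*

1. *Recurrence, persistence, and obligation are closed for ω-regular effects.*
2. *If $\mathcal M$ halts, these classes are closed for all effects.*
3. *If $\mathcal M$ does not halt, some guarantee effect has a cause that is neither a recurrence nor a persistence property.*

*Hence closure for arbitrary effects is r.e.-hard for each of the three classes.*

*Proof.* Let $\Omega$ consist of the row symbols and three separators $\#_0,\#_1,\#_2$. Two words in $\Omega^\omega$ *clash* if one of the following holds.

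- At some position exactly one of them has a separator.
- After their first difference, two consecutive separator positions enclose factors that are not compatible rows.

Clashing is an open ω-regular relation. Let $Z$ consist of the words with infinitely many $\#_1$ and finitely many $\#_2$. Define
$$h(x)=\{y\mid x\text{ and }y\text{ clash}\}\cup(\{x\}\cap Z).$$
For any $A$, we have $h_E^{-1}(A)=U\cup S$, where $U$ is the open set of words that clash with a member of $A$, and $S=(A\cap Z)\setminus U$. The words of $S$ have infinitely many separators, and no two of them clash.

If $A$ is ω-regular, then so is $S$, and we claim that $S$ is finite. Otherwise two distinct prefixes of equal length reach the same state on accepting runs of an NBW for $S$. Splicing gives two distinct words of $S$ that eventually agree. They clash, because no row is compatible with itself.

If $\mathcal M$ halts, then $S$ is finite for every $A$. Indeed, any $N\geq 2$ distinct words of $S$ show $N$ pairwise compatible rows once they have all diverged, and Lemma 4 bounds $N$. In both situations, $h_E^{-1}(A)$ is an obligation property.

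If $\mathcal M$ does not halt, choose for each $n\ge1$ pairwise compatible rows $\alpha^s$ indexed by $s\in\{0,1,2\}^n$. For $e\in\{0,1,2\}^\omega$, put
$$x^e=\#_{e(0)}\,\alpha^{e_{(1)}}\,\#_{e(1)}\,\alpha^{e_{(2)}}\cdots .$$
The map $e\mapsto x^e$ is continuous, so its image $F$ is closed. No two words of $F$ clash. Therefore $x^e\in h_E^{-1}(F)$ iff $e$ has infinitely many $1$s and finitely many $2$s. So $h_E^{-1}(F)$ is neither $F_\sigma$ nor $G_\delta$.

Finally, embed $\Omega$ and a disjoint primed copy of it into $2^I\setminus\{\emptyset\}$, for a sufficiently large $I$. Put $\sigma\le_\pi\rho$ if $\sigma\in\{\pi,\rho\}$, or if $\rho\in\Omega^\omega$ and $\sigma=y'$ for some $y\in h(\rho)$. This is an ω-regular partial order with least element $\pi$. If $\pi\in A$, then $f_E^{-1}(A)$ is the whole space. Otherwise,
$$f_E^{-1}(A)=A\cup h_E^{-1}(\{y\mid y'\in A\}).$$
Each of the three classes is closed under union with an obligation property, which gives items 1 and 2. For item 3, take the effect whose complement is the primed copy of $F$. ∎

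### B. Upper Bounds

**Theorem 6.** *Given an NBW for the graph, closure for ω-regular effects is in PSPACE for each of the five classes. For arbitrary effects, closure is in PSPACE for safety and guarantee, and is recursively enumerable for recurrence.*

*Proof.* For the PSPACE bounds, Theorem 2 reduces the problem to detecting a pattern. Whether $u,v,w,r,t$ form a pattern is determined by:

- the set of states reached on $u$;
- the profiles of the sixteen words $(\alpha_1,\beta_2)$ with $\alpha,\beta\in\{v,w,r,t\}$;
- the profiles of the four words $\alpha_1$ in the projected automaton, which are needed for (S);
- the equalities among the components of $v,w,r,t$.

Guess $u$ letter by letter, and then guess the other four words in parallel, keeping only this information. The profiles define Büchi automata of polynomial size over at most sixteen letters. The two requirements of Definition 3 become an inclusion test and a disjointness test against fixed ω-regular languages. Both are in PSPACE, so Savitch's theorem gives the bound.

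For recurrence, compute a DPW for the graph. For fixed $N$, a finite automaton can check Definition 4 while reading $N+1$ words with the positions $\ell_n$ marked. The existence of a fork of order $N$ is therefore decidable. By Theorem 3, a search for an order without a fork terminates exactly when recurrence is closed. ∎

## VI. Related Work

*Methodology.* Semicontinuity of set-valued maps is classical [10], and we claim no novelty for items 1 and 2 of Theorem 1. Branching sequences are a form of the tree construction behind Hurewicz's dichotomy. Lemma 2 is a direct application of its extension by Kechris, Louveau, and Woodin [7]. The small pairs in Lemma 3 adapt the standard method of inseparable pairs [6].

For single-valued maps, the Jayne–Rogers theorem [11] identifies preservation of $F_\sigma$ sets with continuity on countably many closed pieces. Over finite alphabets, this means that the graph is $F_\sigma$. That condition is decidable for ω-regular graphs [8], so Theorem 5 shows that it does not characterize the set-valued case.

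Patterns for the continuity of functions on infinite words appear in work of Prieur [12] and of Dave et al. [13]. Patterns (R), (P1), and (P2) build on Landweber's loop criterion for a single language [8]. The use of eventually equal words to exclude regular witnesses is familiar from Kuske's study of ω-automatic graphs [14].

*Causality.* Temporal causes were introduced by Coenen et al. [2] and characterized through downward closure by Finkbeiner et al. [3]. The closest earlier work is [1], from which we take the closure question, the two preimage operators, and the topological viewpoint. Its complexity results concern the size of one cause, whereas ours concern closure for a whole class of effects. Frenkel and Rutman Moshe [16] study temporal sufficient reasons, a different form of explanation.

## VII. Summary & Conclusion

For finite alphabets, we have strengthened the Universal Closure Theorem in three ways.

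1. For Borel graphs, its sufficient assumptions are replaced by exact conditions, which also cover persistence and obligation.
2. For ω-regular graphs and effects, five patterns characterize closure, and deciding it from an NBW is PSPACE-complete.
3. For ω-regular graphs and arbitrary effects, recurrence is closed exactly when forks have bounded order, and this property is r.e.-complete.

For persistence and obligation with arbitrary effects, we have proved undecidability but have not determined the exact degree.
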